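# Truthful Facility Location on Hyperbolic Networks with Additive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of one facility on a network from the reports of strategic agents, without payments. The objective is the average distance of an agent to the facility, and a mechanism is judged by its worst-case *additive* error.

On a tree the median has no error. On general networks the standard truthful mechanism is random dictatorship, whose error grows linearly with the diameter. We show that the diameter can be replaced by the Gromov hyperbolicity $\delta$. Every finite network with $|E|$ edges that is not a tree has a truthful-in-expectation mechanism with additive error $O(\delta\log\log|E|)$, for any number of agents. The same mechanism has bounded error on some unbounded spaces, including all bounded-degree hyperbolic graphs with unit edges and real hyperbolic space of any fixed dimension.

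Conversely, the edges of every finite network can be lengthened by factors of at most 30 so that every truthful mechanism for three agents has error $\Omega(\delta)$. Thus, when edge lengths may vary within this constant factor, hyperbolicity determines the worst-case price of truthfulness on every network, up to a doubly logarithmic factor.

## 1 Introduction

A planner must choose a point of a network for a public facility. Each agent reports a location and wants the facility near her true one. The planner wants a small average distance, cannot use money, and needs honest reporting to be in every agent's interest.

Golomb and Tzamos [10] proposed measuring such mechanisms by the difference between their cost and the optimal cost, rather than by the ratio. They worked on a bounded interval, because doubling an instance doubles its additive error. They asked what happens in other metric spaces.

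On a network, a large instance need not be an enlarged copy of a small one. Consider a tree of highways with a short ring road around each town. The rings rule out the exact median mechanism. Still, one would hope to lose only about the length of a ring, however large the country is. A constant approximation ratio above 1 cannot express this hope, and an additive error can. So we ask:

*On which networks can a truthful mechanism have an additive error that does not grow with the size of the instance?*

Our answer is in terms of Gromov hyperbolicity. A space is $\delta$-hyperbolic if each side of every geodesic triangle lies within distance $\delta$ of the union of the other two. Trees have $\delta=0$. The class is much richer than trees with short cycles added. It contains the hyperbolic plane and its regular tilings, whose distances no tree approximates within a bounded additive error.

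### 1.1 Our Contributions

All results concern one facility and the average cost. Truthful means truthful in expectation.

- **Upper bound (Theorem 4).** Let $X$ be a geodesic $\delta$-hyperbolic space in which every ball of radius $2\delta$ is covered by $V\ge16$ balls of radius $\delta$. We give an exactly truthful mechanism, Agenda-Median, with additive error $O(\delta\log\log V)$. The hidden constant is absolute, though very large.
- **Lower bound (Theorem 2).** Every finite network of hyperbolicity $\delta$ has a *stretching*, in which each edge length is multiplied by a factor in $[1,30]$, on which every truthful mechanism for three agents has error $\Omega(\delta)$.
- **Characterization (Corollary 15).** A family of finite networks with unit edges and bounded degree admits uniformly bounded additive error on all its stretchings if and only if it is uniformly hyperbolic.

| Space | Random dictatorship | Agenda-Median |
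|---|---|---|
| Finite network, not a tree | $\Theta(\text{diameter})$ | $O(\delta\log\log\lvert E\rvert)$ |
| Infinite hyperbolic graph, unit edges, bounded degree | unbounded | bounded |
| Real hyperbolic space $\mathbb H^N$, $N\ge2$ | unbounded | $O(\log N)$ |

*Figure 1: Additive errors, in the worst case over the number of agents.*

### 1.2 Related Work

The median is truthful and optimal on lines and trees [14, 19], and Nehring and Puppe [15] developed such rules on median spaces. Schummer and Vohra [19] showed that one cycle already forces a local dictator on every deterministic truthful mechanism that is onto. See [9] for discrete cycles.

Following Procaccia and Tennenholtz [17], work on other spaces has mostly concerned ratios. Random dictatorship has ratio $2-2/n$ on every network [1]. Meir [13] improved this for three agents on a circle and proved lower bounds, and Rogowski and Dziubiński [18] study the problem on metric graphs computationally. Barak [2] obtained ratio $4/\pi$ in the Euclidean plane. Additive errors appear in [10], and in [8] for doubly-peaked costs. We know of no earlier truthful mechanism for general hyperbolic networks whose additive error is sublinear in the diameter.

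Without incentives, algorithms with additive error $O(\delta)$ are well known [6]. Our Lemma 8 is a variant of the majority cores of Chepoi, Dragan and Vaxès [7]. Long undistorted cycles in non-hyperbolic graphs were found by Verbeek and Suri [20] and by Hume and Mackay [12]. Lemma 3 is a weighted form of that fact.

We also borrow three techniques: the conformal metric of Bonk, Heinonen and Koskela [3], the rounding of Calinescu, Karloff and Rabani [5], and the idea of Nissim, Smorodinsky and Tennenholtz [16] that a strictly truthful component can outweigh a small gain from lying. Their facility location mechanisms may dictate which facility an agent uses. Ours has no such power, and a median voter's influence is not small, so it needs separate treatment.

## 2 Model

Let $(X,d)$ be a geodesic metric space. A *finite network* is a finite connected simple graph with edge set $E$ and positive edge lengths. Agents and the facility may lie anywhere on its edges. Its *hyperbolicity* is the least $\delta$ for which it is $\delta$-hyperbolic.

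A mechanism $M$ maps a profile $\mathbf x=(x_1,\dots,x_n)\in X^n$ to a random point of $X$. It is *truthful* if for all $\mathbf x$, $i$ and $x_i'$,
$$\mathbb E\,d(x_i,M(\mathbf x))\le \mathbb E\,d(x_i,M(x_i',\mathbf x_{-i})).$$
The *average cost* of a point $w$ is $AC(w,\mathbf x)=\frac1n\sum_i d(x_i,w)$. The *additive error* of $M$ is
$$\sup_{\mathbf x}\Big(\mathbb E\,AC(M(\mathbf x),\mathbf x)-\inf_w AC(w,\mathbf x)\Big).$$
Logarithms are natural, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Observation 1** ([10]). *A truthful mechanism for $qn$ agents yields one for $n$ agents with no larger additive error.*

*Proof.* Make $q$ copies of every report. Average costs do not change. A misreport can be carried out one copy at a time, and no step lowers the cost at the true location. ∎

## 3 A Lower Bound for Every Network

Large hyperbolicity alone does not force a large error. On a unit square grid, rounding the reports to vertices and taking the coordinate-wise median is truthful and has error $O(1)$. We show that such examples depend on the exact edge lengths.

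**Theorem 2.** *Every finite network of hyperbolicity $\delta>0$ has a stretching on which every truthful mechanism for three agents has additive error $\Omega(\delta)$.*

By Observation 1, the same holds for every multiple of three. We first find a suitable cycle. Write $|Z|$ for the length of a cycle $Z$ and $d_Z$ for distance along it.

**Lemma 3.** *There is a simple cycle $Z$ with $|Z|=\Omega(\delta)$ and $d_Z(u,v)\le10\,d(u,v)$ for all its vertices $u,v$.*

*Proof.* By compactness, some geodesic triangle $xyw$ has a point $p\in[x,y]$ at distance exactly $\delta$ from the other two sides. We build a loop of length at most $30\delta$ that meets the open ball $B(p,\delta)$ only in one passage along $[x,y]$.

Let $x'\in[x,p]$ be at distance $\min\{2\delta,d(p,x)\}$ from $p$. Join it to a nearest point $x''$ of the other two sides. This segment has length at most $\delta$ and avoids the ball. Define $y',y''$ similarly, so that $d(x'',y'')\le6\delta$. Close the path $x''x'y'y''$ as follows.

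- If $x''$ and $y''$ lie on the same side, follow that side.
- Otherwise, if $d(x'',w)\le8\delta$, follow the two sides through $w$.
- Otherwise, the point of $[x'',w]$ at distance $8\delta$ from $x''$ is at least $2\delta$ from $[x'',y'']$. It is therefore within $\delta$ of $[y'',w]$. Follow the two sides and cross over there, at distance at least $4\delta$ from $p$.

Let $F=\max\{0,\delta-d(p,\cdot)\}$ and $H=d(x,\cdot)$, and put $A(\gamma)=\int_\gamma F\,dH$ for closed paths $\gamma$. Our loop has $|A|=\delta^2$. Also $|A(\gamma)|\le|\gamma|^2$ always, because $F$ and $H$ are 1-Lipschitz and a constant may be subtracted from $F$.

Let $Z$ maximize $\kappa=|A(Z)|/|Z|^{3/2}$ over simple cycles. After backtracking is cancelled, a closed path decomposes into simple cycles. So $|A(\gamma)|\le\kappa|\gamma|^{3/2}$ for all closed paths. Hence $|Z|^{1/2}\ge\kappa\ge\delta^2/(30\delta)^{3/2}$, and $|Z|=\Omega(\delta)$.

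Suppose that $d_Z(u,v)=s|Z|$ with $0<s\le1/2$, and $d(u,v)<s|Z|/10$. Splitting $Z$ along a shortest $u$–$v$ path gives
$$1\le(1.1s)^{3/2}+(1-0.9s)^{3/2}\le0.82s+1-0.9s,$$
a contradiction. ∎

*Proof of Theorem 2.* Multiply the length of every edge outside $Z$ by 30, and let $d$ now denote the new metric. A walk between $u,v\in Z$ that uses no edge of $Z$ has length at least $3d_Z(u,v)$. In particular $d=d_Z$ on $Z$.

Let $w\notin Z$, and let $u$ be its nearest point of $Z$. If a shortest path from $w$ to $x\in Z$ first meets $Z$ at $v$, then $3d_Z(u,v)\le2d(w,v)$. Therefore
$$d(w,x)\ge d(u,x)+d(w,u)/3.\tag{1}$$

Choose units so that $Z=\mathbb R/22\mathbb Z$, and consider the profiles $(0,5,14)$ and $(0,7,14)$. The sums of distances at the three reports are $13,14,17$ in the first profile and $15,14,15$ in the second. The sum is concave between consecutive reports. So the optima $w^*$ are $0$ and $7$ respectively, and the sum at $w\in Z$ exceeds the optimum by at least $d(w,w^*)/11$. By (1), this also holds off $Z$.

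A mechanism with error $e$ thus has expected distance at most $33e$ from $w^*$. The agent at 5 pays at least $5-33e$ if she is honest, and at most $2+33e$ if she reports 7. Hence $e\ge1/22$, which is $|Z|/484$. ∎

## 4 Locating a Facility in a Hyperbolic Space

**Theorem 4.** *Let $X$ be a geodesic $\delta$-hyperbolic space, $\delta>0$, in which every ball of radius $2\delta$ is covered by $V\ge16$ balls of radius $\delta$. For every $n$ there is a truthful mechanism with additive error $O(\delta\log\log V)$.*

The mechanism first samples one or two reports, which span a path passing near an almost optimal point. It places widely spaced candidates along the path. Preferences over these are exactly single-peaked, so a median vote is truthful. Finally, a random agent may pull the facility toward her report.

An agent can still gain by influencing the path. We make this gain small by drawing thresholds from a wide range of scales, and we show that it decays with her distance from the outcome. Her loss from misdirecting the pull decays no faster and has a larger constant.

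### 4.1 Geometric Tools

Scale so that $\delta=1$. Fix a root $o$, and call $h(x)=d(o,x)$ the *height* of $x$. Fix a geodesic from $o$ to each $x$, and let $x(k)$ be its point of height $k$. The Gromov product is $(x|y)=\frac12(h(x)+h(y)-d(x,y))$. We use the standard facts [4, Chapter III.H; 11]
$$\begin{aligned}(x|z)&\ge\min\{(x|y),(y|z)\}-O(1),\\ d(x(k),y(l))&=k+l-2\min\{k,l,(x|y)\}+O(1).\end{aligned}\tag{2}$$
Also, the geodesics from $o$ to any three points map onto a rooted tree, preserving heights exactly and distances up to $O(1)$.

Let $K$ be a large absolute constant, chosen last. No implicit constant depends on $K$. Put
$$W_0=K\log\log V,\qquad L=K^3W_0,\qquad p(s)=(1+s/L)^{-2}.$$
Then $\log V=e^{W_0/K}$, and for $s,s'\ge0$,
$$p(s)\le(1+|s-s'|/L)^2\,p(s').\tag{3}$$

We need a version of the Gromov product that barely reacts to distant movements. Fix an absolute $\varepsilon\in(0,1]$ such that $g(x,y)=e^{-\varepsilon(x|y)}$ satisfies $g(x,z)\le\sqrt2\max\{g(x,y),g(y,z)\}$. As in [3], let $\rho(x,y)$ be the infimum of $\int e^{-\varepsilon h}\,ds$ over paths from $x$ to $y$. Define
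$$D(x,y)=\rho(x,y)+e^{-\varepsilon h(x)}+e^{-\varepsilon h(y)},\qquad\langle x|y\rangle=-\varepsilon^{-1}\log D(x,y).$$
The function $D$ satisfies the triangle inequality, and $\langle x|y\rangle\le\min\{h(x),h(y)\}$.

**Lemma 5.** *We have $\langle x|y\rangle=(x|y)+O(1)$ and $|D(x,z)-D(x,z')|\le2\rho(z,z')$. If $\Delta=d(z,z')\le1$, then $\rho(z,z')=O(\Delta e^{-\varepsilon h(z)})$ and*
$$|\langle x|z\rangle-\langle x|z'\rangle|=O\big(\Delta e^{-\varepsilon(h(z)-\langle x|z\rangle)}\big).$$

*Proof.* On a geodesic from $x$ to $y$, the height at time $t$ is at least $(x|y)+|t-t_0|$, where $t_0=h(x)-(x|y)$. Integrating gives $D=O(g)$.

Conversely, $g(x_0,x_l)\le2\sum_i g(x_{i-1},x_i)$ for every chain with $l\ge1$. To see this, remove a link leaving at most half of the sum on each side, use induction, and apply the $\sqrt2$-inequality twice. Now cut a path from $x$ to $y$ into unit pieces and a last piece of length at most 1. A unit piece contributes $O(\int e^{-\varepsilon h})$ to the sum, and the last piece contributes $O(e^{-\varepsilon h(y)})$. So $g=O(D)$.

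The second claim follows from $|e^{-\varepsilon h(z)}-e^{-\varepsilon h(z')}|\le\varepsilon\rho(z,z')$. For the rest, integrate along $[z,z']$ and take logarithms. ∎

Let $\mathcal N$ be a maximal set of points with pairwise distances at least 3. Iterating the covering assumption shows that a ball of radius $O(1)$ contains $V^{O(1)}$ of its points.

**Lemma 6 (Rounding).** *There are jointly distributed random points $\pi_k(x)\in\mathcal N$, for $x\in X$ and $0\le k\le h(x)$, such that $d(\pi_k(x),x(k))=O(1)$ and*
$$\Pr[\pi_k(x)\ne\pi_k(x')]=O\big(e^{\varepsilon k}\rho(x,x')\log V\big).$$

*Proof.* Let $F_k(x,\sigma)$ be the set of $v\in\mathcal N$ with $|h(v)-k|\le3$ and $\rho(v,x)\le\sigma e^{-\varepsilon k}$. For a suitable absolute $C$ and all $\sigma\in[C,4C]$, it contains a net point nearest to $x(k)$. Its members have $D(v,x)=O(e^{-\varepsilon k})$, so they lie within $O(1)$ of $x(k)$ by Lemma 5 and (2). Thus it has $V^{O(1)}$ members.

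Give the net points independent uniform ranks, and draw $\sigma$ uniformly from $[2C,3C]$. Let $\pi_k(x)$ be the member of $F_k(x,\sigma)$ of least rank.

We may assume $\tau=e^{\varepsilon k}\rho(x,x')\le C$. Both $F_k(x,\sigma)$ and $F_k(x',\sigma)$ lie between $F^-=F_k(x,\sigma-\tau)$ and $F^+=F_k(x,\sigma+\tau)$. The choices differ with probability at most $1-|F^-|/|F^+|\le\log|F^+|-\log|F^-|$. The average over $\sigma$ telescopes to $O(\tau\log V)$. ∎

Next we define the *pull* $P(v,z)$, a random step from $v$ toward $z$. Let $\nu_k(c)=\pi_k(c)$ for $0\le k\le h(c)-W_0$, and $\nu_k(c)=c$ for all other $k\ge0$. Put $\beta=\max\{0,\langle v|z\rangle\}$ and $s_0=h(v)-\beta$. Draw $S$ with $\Pr[S>s]=p(s)$, and use a fresh copy of $\pi$. Set
$$P(v,z)=\begin{cases}\nu_{h(v)-S}(v)&\text{if }S\le s_0,\\ \nu_{\beta+S-s_0}(z)&\text{otherwise.}\end{cases}$$
Write $\Psi_x(v,z)=\mathbb E\,d(x,P(v,z))$.

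**Lemma 7 (Pull).** *We have $\mathbb E\,d(v,P(v,z))=O(L)$, and $\Psi_x$ is $O(1)$-Lipschitz in $v$. If $r=d(v,z)$ and $\Delta=d(z,z')\le1$, then*
$$\Psi_x(v,z')-\Psi_x(v,z)=p(r)\big(d(x,z')-d(x,z)\big)+O(\Delta\,p(r)W_0/L).$$

*Proof.* The output is within $S+O(W_0)$ of $v$, and $\mathbb ES=L$. This proves the first claim.

Put $q=-p'$, $H=h(v)$ and $\ell=h(z)-\beta$, so that $r=s_0+\ell+O(1)$. With $A_c(k)=\mathbb E\,d(x,\nu_k(c))$,
$$\Psi_x=\int_\beta^Hq(H-k)A_v(k)\,dk+\int_\beta^\infty q(H+k-2\beta)A_z(k)\,dk.$$
When $v$ or $z$ moves by $\Delta\le1$, we first change the function $A_v$ or $A_z$, and then move $(H,\beta)$ linearly. By (3), $q(s)\le\frac2Lp(r)(1+|r-s|)^2$.

*Changing the function.* Suppose $c$ moves to $c'$. There are three ranges of $k$.

- Above both $h(c)-W_0$ and $h(c')-W_0$, the value $A_c(k)$ changes by exactly $d(x,c')-d(x,c)$.
- Between them, on an interval of length at most $\Delta$, it changes by $O(W_0)$.
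- Below both, Lemmas 5 and 6 bound the change by $O(\Delta e^{-\varepsilon(h(c)-k)}\log V)=O(\Delta e^{-\varepsilon(h(c)-k)/2})$.

For $c=v$ the total effect is $O(\Delta)$. For $c=z$ the first range has probability $p(r+O(W_0))=p(r)(1+O(W_0/L))$. The other two contribute $O(\Delta p(r)W_0/L)$, by the bound on $q$.

*Changing $(H,\beta)$.* Let $B(s)$ be the value of $A_v$ or $A_z$ that multiplies $q(s)$ in the integrals. Almost everywhere,
$$\partial_H\Psi_x=\int_0^\infty q'(s)\big(B(s)-A_v(H)\big)\,ds,$$
$$\partial_\beta\Psi_x=q(s_0)\big(A_z(\beta)-A_v(\beta)\big)-2\int_{s_0}^\infty q'(s)\big(B(s)-A_z(\beta)\big)\,ds.$$
By (2), the three differences have absolute values at most $s+O(W_0)$, $O(W_0)$ and $\min\{s-s_0,\ell\}+O(W_0)$, respectively. So both derivatives are $O(1)$, which completes the Lipschitz bound in $v$.

They also give $\partial_\beta\Psi_x=O(q(s_0)(\ell+W_0))$. When $z$ moves, $H$ is fixed and $\beta$ changes by $O(\Delta e^{-\varepsilon\ell})$. The effect is $O(\Delta p(r)W_0/L)$. ∎

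Fix an absolute $\eta\in(0,1)$ so small that
$$\Phi_x(v,z)=(1-\eta)\,d(x,v)+\eta\,\Psi_x(v,z)$$
differs from $d(x,v)$ by a $\frac1{100}$-Lipschitz function of $v$. We extend $\Phi_x$ to lotteries over $v$ by taking expectations.

The last tool is used only in the analysis.

**Lemma 8 (Coarse median).** *For every profile $\mathbf u$ with $n$ odd there is a point $y$ such that, for every $w\in X$, a majority of the agents satisfy*
$$d(u_j,w)\ge d(u_j,y)+d(y,w)-O(1).\tag{4}$$

*Proof.* Let $\mu(c)$ be the median of the numbers $(c|u_j)$. Choose $c$ with $\mu(c)\ge\sup\mu-1$, and let $y=c(\mu(c))$. Inequality (4) says that
$$h(y)+(u_j|w)\le(u_j|y)+(y|w)+O(1).$$
A majority has $(u_j|y)\ge h(y)-O(1)$. If $h(y)-(y|w)$ exceeds a large enough constant, then (2) gives $(u_j|w)\le(y|w)+O(1)$ for these agents, as required.

Otherwise, use the majority with $(u_j|w)\le h(y)+1$. For them (2) gives $(u_j|y)\ge(u_j|w)-O(1)$, which again suffices. ∎

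### 4.2 The Mechanism

Make 101 copies of every report, and add a dummy agent at $o$ if the total is even. As in Observation 1, it suffices to prove truthfulness for the enlarged population. So from now on $n>100$ is odd. A variable is *log-uniform* on $[a,Ka]$ if it has density $1/(s\log K)$ there.

**Definition 9 (Agenda-Median mechanism).** All draws below are independent.

1. **Tips.** Draw a uniform integer $m\in[0.4n,0.45n]$, a log-uniform $R\in[L/K,L]$, and uniform agents $i_1,i_2,\dots$. Let $c_t=x_{i_t}$. Let $Q(c)$ be the $m$-th largest of the numbers $\langle c|x_j\rangle$, and put $Q_t=Q(c_t)-Rt$. Say that $t$ *covers* $s$ if
$$Q_t>Q_s\quad\text{and}\quad\langle c_s|c_t\rangle>Q_s-2^{-t}.\tag{5}$$
An uncovered index $s$, and also its point $c_s$, is called a *tip*. Almost surely there are one or two tips (Lemma 10); otherwise output $o$. The *base* $\beta$ is $0$ for one tip, and $\max\{0,\langle a|b\rangle\}$ for two tips $a,b$.

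2. **Agenda.** Draw a log-uniform $W\in[W_0,KW_0]$, a uniform $\varphi\in[0,1]$, a rounding $\pi$, and a uniform *label* in $[0,1]$ for each net point. The numbers in $W(\mathbb Z+\varphi)$ are *levels*. Every tip is a candidate. For each tip $c$ and each level $k$ with
$$\beta+W\le k\le h(c)-W,\tag{6}$$
there is also a *grid candidate* $(c,k)$. It is the lottery that gives $\pi_{k+W/10}(c)$ with probability $\xi$ and $\pi_k(c)$ otherwise, where $\xi$ is the label of $\pi_k(c)$. Order the candidates by decreasing height from $b$, if it exists, and then by increasing height toward $a$.

3. **Vote.** Draw a uniform agent $J$. The ballot of agent $j$ is a candidate minimizing $\Phi_{x_j}(\cdot,x_J)$. The median ballot wins.

4. **Output.** Draw $v$ from the winning lottery. Output $P(v,x_J)$ with probability $\eta$, and $v$ otherwise.

Note that $\Phi$ is an agent's actual expected cost from a winning candidate, including the pull.

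### 4.3 The Additive Error

For later use, we let the ballots minimize $\Phi_{u_j}(\cdot,x_J)$, where the *voters' profile* $\mathbf u$ may differ from $\mathbf x$ in agent 1. Everything else is still computed from $\mathbf x$. Let $y$ be a coarse median of $\mathbf u$.

By (4) with $w=o$, at least $n/2-1\ge0.45n$ agents have $(x_j|y)\ge h(y)-O(1)$. We say that these agents are *above* $y$. By (2),
$$Q(c)\ge(c|y)-O(1)\quad\text{for every }c\in X.\tag{7}$$

**Lemma 10 (Tips).** *There is an integer $T\ge1$, determined by the samples $i_t$, with $\Pr[T>t]=O(0.6^t)$, even conditionally on any one sample. Put $\Lambda=RT$. The following hold almost surely for $\mathbf x$. They also hold, with the same $T$, for any given profile obtained by moving $x_1$ by at most 1.*

*(a) The tips are the indices $s\le T$ covered by no $t\le T$.*

*(b) For each $s\le T$, some tip $a$ has $\langle c_s|a\rangle\ge Q(c_s)-O(\Lambda)$. Some tip $a$ has $(a|y)\ge h(y)-O(\Lambda)$.*

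*(c) There are at most two tips. Two tips $a,b$ satisfy $\langle a|b\rangle\le\min\{h(a),h(b)\}-R$ and $(a|y),(b|y)\ge\beta-O(1)$. In particular $\beta\le h(y)+O(1)$.*

*Proof.* Call $t$ *redundant* if some earlier sample is among the $\lceil0.4n\rceil$ agents $j$ with the largest $\langle c_t|x_j\rangle$. Let $T$ be least such that all $t>T$ are redundant and one of the first $T$ samples is above $y$. Given $i_t$ and any one other sample, $t$ fails to be redundant with probability at most $0.6^{t-2}$. Each sample is above $y$ with probability at least $0.45$. The tail bound follows.

(a) Let $t>T$. In either profile, some $t'<t$ has $\langle c_{t'}|c_t\rangle\ge Q(c_t)-O(1)$. By (2), $Q(c_{t'})\ge Q(c_t)-O(1)$. Since $R$ is large, $t'$ covers $t$. If $t$ covers $s$, then $Q_{t'}>Q_t>Q_s$ and
$$D(c_s,c_{t'})\le D(c_s,c_t)+D(c_t,c_{t'})<e^{-\varepsilon Q_s}\big(e^{\varepsilon2^{-t}}+O(e^{-\varepsilon Rt})\big)\le e^{-\varepsilon Q_s}e^{\varepsilon2^{-t'}}.$$
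So $t'$ covers $s$ as well. Induction on $t$ gives (a).

(b) Starting from $s$, repeatedly pass to a covering index that is at most $T$. The scores $Q_t$ increase, so we reach a tip $a$ in fewer than $T$ steps. The triangle inequality gives $D(c_s,a)=O(Te^{-\varepsilon Q_s})$, which is the first claim. For the second, start from a sample above $y$ and use (7) and (2).

(c) Almost surely all scores are distinct. If $a=c_s$ and $b=c_t$ are tips with $Q_s<Q_t$, then
$$\langle a|b\rangle\le Q_s\le\min\{Q(a),Q(b)\}-R.$$
This gives the first inequality. By (2), the $m$ agents with the largest products with $a$ are disjoint from those for $b$. As $3m>n$, there is no third tip.

Let $w=a(\beta)$. All these $2m$ agents have $d(x_j,w)=h(x_j)-\beta+O(1)$. One of them, other than agent 1, also satisfies (4). Since $d(x_j,y)\ge h(x_j)-h(y)$, we get $d(y,w)\le h(y)-\beta+O(1)$. That is, $(y|w)\ge\beta-O(1)$, and (2) finishes the proof. ∎

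The *path* of the agenda consists of the points $a(k)$ and, for two tips, $b(k)$, with $k\ge\beta$. Give $a(k)$ the coordinate $k-\beta$ and $b(k)$ the coordinate $\beta-k$. Rounded points inherit these coordinates.

Each candidate occupies an interval of length at most $W/10$, and the gaps between these intervals have lengths in $[0.9W,4W]$. Every coordinate of the path is within $3W$ of a candidate. By Lemma 10(c), two tips are never adjacent.

By tree approximation, every $x\in X$ has a coordinate $t_x$ on the path and a number $d_x$ such that
$$d(x,v)=d_x+|t-t_x|+O(1)\quad\text{for each point }v\text{ with coordinate }t.\tag{8}$$
Let $t^*$ be the median of the $t_{u_j}$, and let $y^*$ be a path point with that coordinate. These depend on the tips, but not on the draws of Steps 2 and 3.

**Lemma 11 (Vote).** *The following hold, also when a tip is displaced by at most 1.*

*(a) Almost surely, a majority strictly prefers the winner to any other given candidate. No voter gains by changing only her ballot. The winner lies within $O(W)$ of $y^*$, and $d(y^*,y)=O(\Lambda)$.*

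*(b) Fix everything except the labels, and take two adjacent candidates. Suppose that moving a tip, or the target of the pull, by at most 1 changes each voter's cost difference between them by at most $\theta$, for all labels. Then the majority between them changes with probability $O(\theta/W)$.*

*Proof.* (a) Let $\mu$ be the midpoint of a gap, and suppose $|t_x-\mu|\ge W/4$. Then $|t-t_x|$ is smaller by at least $0.4W$ on the adjacent candidate on $x$'s side of $\mu$ than on the other one. Passing to $\Phi_x$ changes this difference by at most $0.05W+O(1)$. So $x$ strictly prefers the candidate on her side.

At most one midpoint is within $W/4$ of $t_x$. Hence her costs strictly decrease and then strictly increase along the agenda, and her best candidate is within $O(W)$ of coordinate $t_x$. A tie at the minimum has probability zero, by the argument for (b). The first three claims now follow from the usual properties of the median rule.

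By Lemma 10(b) and (c), $y$ is within $O(\Lambda)$ of a path point, say with coordinate $t$. Apply (4) with $w$ equal to each end of the path, and use (8). One majority has $t_{u_j}\le t+O(\Lambda)$, and another has $t_{u_j}\ge t-O(\Lambda)$. So $t^*=t+O(\Lambda)$.

(b) One of the two is a grid candidate. Fix all labels except its label $\xi$. Voters with $|t_{u_j}-\mu|\ge W/4$ never change their preference.

For the other voters, $t_{u_j}$ lies inside the gap. Their cost differences are affine in $\xi$, with slopes of a common sign and of magnitude at least $W/20$. So each voter has a threshold $\xi_j$, which we take to be $\pm\infty$ for the first kind. The perturbation affects her preference only if $|\xi-\xi_j|\le20\theta/W$. The majority can therefore change only if $\xi$ is within $20\theta/W$ of the median threshold. ∎

Now take $\mathbf u=\mathbf x$. By Lemmas 7, 10 and 11, the output is at expected distance $O(L)$ from $y$. For any $w$, at least half of the non-dummy agents satisfy (4), and the rest satisfy $d(x_j,w)\ge d(x_j,y)-d(y,w)$. So the average cost of $y$, for the original agents, is within $O(1)$ of optimal. The additive error is $O(L)$, which is $O(\log\log V)$ once $K$ is fixed.

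### 4.4 Truthfulness

Let agent 1 have true location $x$, and fix the other reports. Let $\mathbf u$ be the profile with $u_1=x$. Its coarse median $y$ stays fixed throughout.

Let $U(z)$ be her expected cost when the mechanism uses $x_1=z$ but her ballot is cast from $x$. Honest reporting costs $U(x)$. By Lemma 11(a), reporting $z$ costs at least $U(z)$. Cutting a geodesic from $x$ into short steps, it suffices to prove
$$U(z')\ge U(z)\quad\text{whenever }\Delta=d(z,z')\le1\text{ and }d(x,z')=d(x,z)+\Delta.\tag{9}$$

Put $r=d(z,y)$. Use the same random draws for both reports, and let $I$ and $I'$ be their sets of tip indices. We pass from $z$ to $z'$ in three transitions:

1. Replace $I$ by $I'$, keeping agent 1 at $z$.
2. If agent 1 is a tip, move that tip to $z'$.
3. If $J=1$, move the target of the pull to $z'$.

Let $\chi$ indicate that agent 1 is among the first $T$ samples. The conditional tail bound in Lemma 10 gives
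$$\mathbb E[T^6\chi]\le\sum_s\tfrac1n\,\mathbb E\big[T^6\mathbf 1_{T\ge s}\mid i_s=1\big]=O(1/n).\tag{10}$$

**Claim 12.** *The first transition changes her expected cost by $O\big(\Delta p(r)/(n\log K)\big)$.*

*Proof.* Call the numbers $Q(c_s)$ and $\langle c_s|c_t\rangle$, for $s,t\le T$, *basic quantities*. The *site* of such a quantity $G$ is the point $c_s(\max\{0,G\})$, computed with report $z$. Let $G'$ be its value with report $z'$. Note that $G'=G+O(1)$.

We first show that changes far from $y$ hardly matter, and then bound the probability of a change.

*Locality.* Fix the draws of Step 1, and suppose $I\ne I'$. Let $\ell$ be the least distance from $y$ to the site of $Q(c_s)$, over $s\in I\triangle I'$. We show that the expected cost changes by
$$O\big(\Lambda(1+\ell/\Lambda)^{-2}\big).\tag{11}$$
Both winners lie within $O(\Lambda)$ of $y$. So we may assume that $\ell/\Lambda$ exceeds a large constant, and it suffices to show that the winners differ with probability at most $e^{-\varepsilon\ell+O(\Lambda)}$.

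Call a tip $c$ of either set *relevant* if $(c|y)\ge h(y)-C\Lambda$, for a sufficiently large absolute $C$. Every relevant tip $c=c_s$ has a *partner* $c'$ in the other set such that
$$c'=c\quad\text{or}\quad\langle c|c'\rangle\ge h(y)+\ell-O(\Lambda).\tag{12}$$
Indeed, if $s\in I\triangle I'$, then (7) and (2) give $\ell\le Q(c)-h(y)+O(\Lambda)$, and Lemma 10(b) for the other report supplies $c'$. In both cases of (12),
$$\rho(c,c')\le\theta e^{-\varepsilon h(y)},\qquad\text{where }\theta=e^{-\varepsilon\ell+O(\Lambda)}.$$
By Lemma 6, except with probability $\theta e^{O(\Lambda)}$, relevant tips and their partners have the same roundings at $k$ and $k+W/10$ for all levels $k=h(y)+O(\Lambda)$ in use. Assume this.

The winner for $I$ belongs to a relevant tip $c$ and has height $h(y)+O(\Lambda)$. If it is $c$ itself, then (12) forces $c'=c$, so it is also a candidate for $I'$. If it is $(c,k)$, then $k\le h(c')-W$ by (12). So the same lottery is a candidate for $I'$, unless the bases $\beta,\beta'$ of the two agendas satisfy
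$$\beta\le k-W<\beta'.\tag{13}$$

In that case $I'$ has two tips $a',b'$, and $\beta'\ge h(y)-O(\Lambda)$. By Lemma 10(c), both are relevant, and
$$\rho(a',b')\ge D(a',b')/2=\Omega(e^{-\varepsilon h(y)}).$$
Their partners are therefore distinct, so they are the two tips of $I$. Lemma 5 gives $|\beta-\beta'|=O(\theta)$. Thus (13) has probability $O(\theta)$ over $\varphi$.

By symmetry, except with probability $\theta e^{O(\Lambda)}$, each winner is a candidate in both agendas. Each beats all its rivals by majority, so they coincide. This proves (11).

*Averaging.* Let $s$ attain $\ell$. By Lemma 10(a), some $t\le T$ covers $s$ under exactly one report. So both inequalities in (5) hold under that report, and one of them fails under the other. They can be written as
$$Q(c_t)-Q(c_s)>R(t-s),\qquad Q(c_s)-\langle c_s|c_t\rangle-2^{-t}<Rs.$$
The two basic quantities in the inequality that flips differ by $O(\Lambda)$. Also $\langle c_s|c_t\rangle\ge Q(c_s)-O(\Lambda)$. By (2), both their sites are within $\ell+O(\Lambda)$ of $y$. Since $\Lambda\le LT$, the bound (11) is
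$$O\big(RT^3\,p(d(\mathrm{site}(G),y))\big)$$
for each of these two quantities $G$.

Now fix the samples and $m$. Neither $T$ nor the sites depend on $R$. An inequality involving $G_1,G_2$ flips only for $R$ in an interval of length at most $|G_1-G_1'|+|G_2-G_2'|$. The density of $R$ is $1/(R\log K)$, and each basic quantity occurs in $O(T)$ inequalities. Averaged over $R$, the change in cost is therefore
$$O\Big(\frac{T^4}{\log K}\sum_G|G-G'|\;p\big(d(\mathrm{site}(G),y)\big)\Big).\tag{14}$$

By (3), $p(d(\mathrm{site}(G),y))\le p(r)\,(1+d(z,\mathrm{site}(G)))^2$. Two kinds of basic quantity can change.

- *One of the samples defining $G$ is agent 1.* Then $\chi=1$. All values $D(z,x_j)$, including $D(z,z)$, change by $O(\Delta e^{-\varepsilon h(z)})$, and so do their order statistics. Hence $|G-G'|=O(\Delta e^{-\varepsilon(h(z)-G)})$. The site is at distance $h(z)-G+O(1)$ from $z$, so the term in (14) is $O(\Delta p(r))$.
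- *$G=Q(c_s)$ with $i_s\ne1$.* Only one of the $n$ ranked numbers changes, from $\langle c_s|z\rangle$ to $\langle c_s|z'\rangle$. Only order statistics between these two values move, and their movements add up to its movement. By the same estimate, the terms sum over $m$ to $O(\Delta p(r))$. Their average over $m$ is $O(\Delta p(r)/n)$.

There are $O(T^2)$ basic quantities. So (14) averages over $m$ to $O\big(T^6(\chi+1/n)\Delta p(r)/\log K\big)$, and (10) proves the claim. ∎

**Claim 13.** *The second transition lowers her expected cost by at most $O\big(\Delta p(r)/(n\log K)\big)$.*

*Proof.* Fix Step 1, and suppose that agent 1 is a tip, so $\chi=1$. By Lemma 10(c), she is only one of the tips. The paths before and after the move agree up to $O(1)$, so we use the same coordinates and the same $y^*$ for both. Put $r^*=d(z,y^*)$.

Both winners are within $O(W)$ of $y^*$, so a change of winner alters her cost by $O(W)$. If her tip wins both times, her cost rises by at least $\Delta-\Delta/100$. If another candidate wins both times, it is unchanged.

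Call a pair $(c,k)$ *near* if $c(k)$ is within $CW$ of $y^*$, where the absolute constant $C$ is large enough to include both winners and their neighbors. There are $O(1)$ near pairs. Consider four events:

1. A near pair on her side satisfies (6) both times but is rounded differently.
2. A near pair satisfies the lower bound in (6) in only one agenda.
3. A near pair satisfies the upper bound in (6) in only one agenda.
4. None of these occurs, her tip wins in one of the agendas, and the majority between it and its neighbor changes.

If none occurs, the winner is unchanged, with $z$ and $z'$ counted as the same candidate. Indeed, each winner is then a candidate in both agendas, and only comparisons with her tip have changed. Being an end of the agenda, that tip wins exactly when it beats its neighbor.

In event 1, the rounded heights lie below $h(z)$ by at least $\max\{0.9W,\,r^*-O(W)\}=\Omega(W+r^*)$. Event 2 is possible only if $z(\beta)$ is within $O(W)$ of $y^*$, and then $h(z)-\beta=\Omega(W+r^*)$ too. By Lemmas 5 and 6, and the uniform offset $\varphi$, the expected effect of these events given $W$ is
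$$O\big(W\Delta\,e^{-\Omega(W+r^*)}\log V\big)=O(\Delta p(r^*)/K).$$
Here we used $W\ge W_0\ge K$ and $\log V=e^{W_0/K}$.

Given $W$, event 3 has probability at most $\Delta/W$. Event 4 has probability $O(\Delta/W)$ by Lemma 11(b). Both require $r^*=O(W)$.

If $r^*\le W/10$, a majority of the voters have coordinates at least $W/4$ beyond the midpoint of the last gap, so her tip wins both times. Hence events 3 and 4 can help her only when $W$ is within a constant factor of $r^*$. Since $r^*$ does not depend on $W$, this has probability $O(1/\log K)$. It also forces $r^*=O(L)$, and thus $p(r^*)=\Omega(1)$.

Her total gain is therefore $O(\Delta p(r^*)/\log K)$. By (3) and Lemma 11(a), $p(r^*)=O(T^2p(r))$. Now apply (10). ∎

**Claim 14.** *The third transition raises her expected cost by $\Omega(\Delta p(r)/n)$.*

*Proof.* Condition on $J=1$, which has probability $1/n$, and on Step 1. The agenda does not change. Put $r^*=d(z,y^*)$.

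Since $W/L\le K^{-2}$, Lemma 7 and (3) give, for every voter location $u$ and every $v$ within $O(W)$ of $y^*$,
$$\Phi_u(v,z')-\Phi_u(v,z)=\eta\,p(r^*)\big(d(u,z')-d(u,z)\big)+O(\Delta p(r^*)/K^2).$$
The main term does not depend on $v$. So cost differences between candidates near $y^*$ change by $O(\Delta p(r^*)/K^2)$.

The winner changes only if the majority changes on one of $O(1)$ adjacent pairs near $y^*$. By Lemma 11(b), this has probability $O(\Delta p(r^*)/(K^2W))$, and its effect on her cost is $O(W)$.

For $u=x$ the main term is $\eta\Delta p(r^*)$. For large $K$, her expected cost thus rises by at least $\eta\Delta p(r^*)/2$. Finally, $p(r^*)=\Omega(p(r)/T^2)$ and $\mathbb E[T^{-2}]=\Omega(1)$. ∎

Adding the three claims,
$$U(z')-U(z)\ge\frac{\Delta\,p(r)}n\Big(\Omega(1)-\frac{O(1)}{\log K}\Big).$$
This is nonnegative for a large enough absolute constant $K$. So (9) holds, and Theorem 4 is proved. ∎

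### 4.5 Consequences for Networks

In a finite network, the part of a ball of radius $2\delta$ lying on one edge is covered by four balls of radius $\delta$. So we may take $V=\max\{16,4|E|\}$. In a graph with edge lengths at least 1, $V$ is bounded in terms of $\delta$ and the maximum degree. In $\mathbb H^N$, $\delta$ is an absolute constant and $V=2^{O(N)}$. This gives the last column of Figure 1.

For the middle column, put a quarter of the agents at one end of a geodesic and the rest at the other end. Random dictatorship then has error one eighth of its length.

For a finite network $G$, let $\mathrm{err}(G)$ be the supremum, over all stretchings of $G$ and all $n$, of the infimum of the additive errors of truthful mechanisms.

**Corollary 15.** *Every finite network $G$ of hyperbolicity $\delta>0$ satisfies*
$$\Omega(\delta)\le\mathrm{err}(G)\le O(\delta\log\log|E|).$$
*On a family of finite networks with unit edges and bounded degree, $\mathrm{err}$ is bounded if and only if the hyperbolicity is bounded.*

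*Proof.* A stretching is 30-bi-Lipschitz to $G$. Scale to $\delta=1$ and apply the quasi-isometry invariance of hyperbolicity [4, Theorem III.H.1.9], whose constant depends only on $\delta$ and the quasi-isometry constants. This shows that every stretching is $O(\delta)$-hyperbolic. Now apply Theorems 2 and 4 with the bounds on $V$ above. Networks with $\delta=0$ are trees, where the median has no error. ∎

## 5 Discussion and Open Problems

For one facility and the average cost, additive guarantees do not need a bounded domain. Hyperbolicity and a local covering bound suffice, and hyperbolicity is necessary if the guarantee must survive constant-factor changes of the edge lengths. The choice of objective matters: for the maximum cost, the error grows linearly with the length even on an interval [10].

Several questions remain. The factor $\log\log V$ enters only through Lemma 6, and we do not know whether it is necessary. Our constant is far too large for practical use, so a simpler mechanism would be valuable. We also do not know which hyperbolic spaces admit bounded error with deterministic or universally truthful mechanisms. Finally, the grid shows that for fixed edge lengths, bounded error is possible beyond the hyperbolic networks. A characterization in that setting would have to include both hyperbolic and median geometry.
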